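\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}
\def\vs{\vspace{0.2cm}}

\begin{document}
\begin{frontmatter}

\title{Universal approximation by training over noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what a $\tanh$ network of fixed size can learn when its hidden weights are frozen and only the law of the additive noise and the output weights are trained. For input dimension $d$, width $N$ and $L$ layers, we prove that the mean outputs are dense in the continuous functions for almost every choice of the frozen weights if and only if either $L=3$ and $N\geq 2d+2$, or $L\geq4$ and $N\geq\max\{d,2\}$. In these cases two scalar random variables suffice, the rest of the noise consisting of constant shifts. We also determine the price of accuracy: for each individual target, a budget $v$ for the output variance is equivalent to polynomial approximation with degree of order $\log v$. Hence the worst-case error for $C^s$ targets has exact order $(\log v)^{-s}$ in every dimension, and the error decays like a power of $v$ precisely for analytic targets. Finally, for almost every network, noise confined to any fixed bounded range reaches only a closed, nowhere dense set of functions.
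\end{abstract}

\end{frontmatter}

\section{Introduction}

In their recent operator formulation of deep learning, Venturi and Li \cite{VL} proposed a form of transfer learning called \emph{training over noise}. The hidden weights of a network are frozen, random vectors are added between its layers, and the laws of these vectors are optimized, together with the output weights, so that the mean output fits a new target. They demonstrated the idea on a two-layer network and noted that the resulting integral equation generally has no exact solution among probability densities. Whether it has arbitrarily good approximate solutions is a different matter. A probability law has infinitely many degrees of freedom, so one small network might conceivably be re-purposed for every task. On the other hand, the law must be non-negative, and the functions it averages are dictated by weights that we did not choose.

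The existing approximation theorems do not settle this question. Networks with frozen random weights can be made expressive by training their biases \cite{Williams} or their normalization layers \cite{Giannou}, and dropout networks approximate continuous functions in probability \cite{Manita}. In all of these results the network grows with the accuracy or with the complexity of the target. Universal networks of fixed size exist \cite{MP,Yarotsky}, and $d+1$ hidden neurons are now known to be optimal for $d\geq2$ \cite{Cheng}, but they rely on specially chosen activations and on trained hidden weights. Deterministic $\tanh$ networks are not universal at any fixed size \cite{Yarotsky}, nor at width $d\geq 2$ and unlimited depth \cite{Johnson}. Tuning the level or the location of the noise, and forming ensembles of randomly perturbed networks, have been explored computationally \cite{Xiao,Ikemoto,Gan}.

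In this paper we identify the architectures for which training over noise is universal for almost all frozen weights. Three layers suffice exactly when $N\geq2d+2$, four or more layers suffice exactly when $N\geq\max\{d,2\}$, and two layers do not suffice (Theorem \ref{thm:main}). The exceptional weights are contained in an explicit null set, and only two noise components need to be random. For all these architectures we obtain matching upper and lower bounds on the output variance needed for a given accuracy (Theorem \ref{thm:rate}). The noise we construct has large amplitude, and we prove that this is unavoidable (Theorem \ref{thm:bounded}). We use the network model and the backward recursion for conditional expectations of \cite{VL}, but not the Mori-Zwanzig projections.

The exposition proceeds in the following order. Section \ref{sec:model} describes the model and the genericity conditions. In section \ref{sec:reduction} we show that one noisy neuron turns the last layers into a programmable function of one variable. In section \ref{sec:universal} we classify the universal architectures, and in section \ref{sec:variance} we analyze the variance. Section \ref{sec:bounded} treats noise with bounded range, and section \ref{sec:summary} collects the conclusions and some open questions. An appendix contains two estimates for analytic functions.

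\section{Frozen neural networks with additive noise}
\label{sec:model}

Let $\Omega=[-1,1]^d$, and let $\|\cdot\|_\Omega$ be the norm of $C(\Omega)$. As in \cite{VL}, we consider
\begin{equation}
X_0=x,\qquad X_{n+1}=F_n(X_n)+\xi_n,\qquad F_n(y)=\tanh(W_ny+b_n),\qquad n=0,\ldots,L-1,
\end{equation}
where $W_0\in\R^{N\times d}$, $W_n\in\R^{N\times N}$ for $n\geq1$, $b_n\in\R^N$, and the random vectors $\xi_n$ are independent, with laws that do not depend on $x$. The output is $q(x)=\alpha\cdot\E[X_L\,|\,X_0=x]$. The last noise vector only contributes the constant $c=\alpha\cdot\E\xi_{L-1}$, which we treat as a free parameter. The activations $Y_n=F_{n-1}(X_{n-1})$ satisfy
\begin{equation}
Y_1=F_0(x),\qquad Y_{n+1}=\tanh(W_nY_n+\beta_n),\qquad \beta_n=b_n+W_n\xi_{n-1},\qquad n=1,\ldots,L-1.
\label{Y}
\end{equation}
The \emph{weights} $(W_n,b_n)$ are frozen. A \emph{design} is a choice of $c$, of $\alpha\in\R^N$, and of the laws of $\xi_0,\ldots,\xi_{L-2}$. Its sample output, mean output and variance are
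\begin{equation}
\tilde q(x)=c+\alpha\cdot Y_L,\qquad q(x)=\E\tilde q(x),\qquad V=\int_\Omega\operatorname{Var}\tilde q(x)\,dx\leq2^d\|\alpha\|_1^2.
\label{V}
\end{equation}
We call the network \emph{universal} if its mean outputs are dense in $C(\Omega)$.

Functions and products of vectors are understood componentwise, $e_j$ denotes a coordinate vector, and $|k|$ is the order of a multi-index $k$. Constants $C,C_1,\ldots$ may depend on the weights, but never on the target or on the design.

\subsection{Generic weights}

We say that the weights are \emph{generic} if the following conditions hold (those on $W_1$ are void when $L=1$).
\begin{enumerate}
\item[(G1)] $W_0$ has full rank. For $n=0,1$, the entries of the first column of $W_n$ are linearly independent over $\mathbb Q$.
\item[(G2)] For $n\geq1$, $W_n$ is invertible, and neither $W_n$ nor $W_n^{-1}$ has a zero entry.
\item[(G3)] If $N\geq2d+2$, the vector $W_1^{-1}e_N$ is not of the form $t(F_0(x)-F_0(x'))$ or $DF_0(x)h$, with $t\in\R$ and $x,x',h\in\R^d$.
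\end{enumerate}
Almost all weights are generic. This is clear for (G1) and (G2). For (G3) we argue as in Whitney's embedding theorem: given $F_0$, the excluded vectors form smooth images of $\R^{2d+1}$ and $\R^{2d}$, which are null in $\R^N$, and matrix inversion preserves null sets. Rational independence will be used only through the following standard fact.

\begin{lemma}
\label{lem:dirichlet}
Let $H$ be a power series converging near $0\in\mathbb C^m$, and let $a_1,\ldots,a_m>0$ be linearly independent over $\mathbb Q$. If $H(e^{-2a_1t},\ldots,e^{-2a_mt})=0$ along a sequence $t\to\infty$, then $H=0$.
\end{lemma}
\begin{proof}
Otherwise, among the nonzero coefficients $H_k$, exactly one minimizes $k\cdot a$. By dominated convergence, $e^{2(k\cdot a)t}H(e^{-2at})$ tends to this coefficient, a contradiction.
\end{proof}

\subsection{Backward recursion and analyticity}

Independence of the noise vectors gives $q=\Gamma_1\circ F_0$, where
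\begin{equation}
\Gamma_L(y)=c+\alpha\cdot y,\qquad \Gamma_n(y)=\E\,\Gamma_{n+1}(\tanh(W_ny+\beta_n)),\qquad y\in\R^N.
\label{back}
\end{equation}
The range of the noise can be compactified by the addition formula
\begin{equation}
\tanh(s+\beta)=\frac{\tanh s+\tanh\beta}{1+\tanh\beta\,\tanh s},
\end{equation}
whose right-hand side is real analytic in $(s,\tanh\beta)$ near $\R\times[-1,1]$. Therefore, up to a constant factor, each sample output has the form
\begin{equation}
\phi(x,\tau),\qquad \tau=(c,\alpha,\tanh\beta_1,\ldots,\tanh\beta_{L-1})\in\mathcal T=\{|c|+\|\alpha\|_1\leq1\}\times[-1,1]^{N(L-1)},
\label{family}
\end{equation}
where $\phi$ depends only on the weights and is real analytic near $\R^d\times\mathcal T$. Since $\mathcal T$ is compact, each point of $\R^d$ has a complex neighborhood on which all the functions $\phi(\cdot,\tau)$ are holomorphic and uniformly bounded. Hence $q$ is real analytic on $\R^d$. For the same reason each $\Gamma_n$ is real analytic on $\R^N$.

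\section{Reduction to a superposition formula}
\label{sec:reduction}

\subsection{Dithering the last layer}

It is a classical observation in control theory that a wide uniform dither linearizes a saturating element \cite{Zames}. We modulate the density of the dither on an interval that affects only one neuron of the last layer, and use the other neurons to cancel the linear response.

\begin{lemma}
\label{lem:dither}
Let $N\geq2$, let $W$ satisfy (G2) and have first row $\hat w$, and let $b\in\R^N$. There are $C,\gamma>0$, depending only on $W$, with the following property. Let $\psi(s)=\int e^{i\omega s}d\nu(\omega)$ be real valued, where $\nu$ is a complex measure, let $\lambda\geq\max\{1,\int e^{\pi|\omega|/2}d|\nu|\}$ be finite, and let $S\geq1$. Then there are $c$, $\alpha$ and a bounded random vector $\xi$, with only its first component random, such that $\|\alpha\|_1\leq C\lambda S$ and
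\begin{equation}
\left|c+\alpha\cdot\E\tanh(W(y+\xi)+b)-\psi(\hat w\cdot y)\right|\leq C\lambda e^{-\gamma S}
\label{dither}
\end{equation}
for all $y\in[-1,1]^N$ with $y_N=1$.
\end{lemma}

\begin{proof}
Define
\[
p(v)=\frac{2}{\pi\lambda}\operatorname{Re}\int i\sinh(\pi\omega/2)\,e^{-i\omega v}\,d\nu(\omega).
\]
Then $|p|\leq1$. The Fourier transform of $\sech^2$ is $\pi\omega/\sinh(\pi\omega/2)$, so
\begin{equation}
\int_\R\sech^2(v)\,p(v-s)\,dv=\frac{2}{\lambda}\psi'(s).
\label{deconv}
\end{equation}
Put $a_j=W_{j1}\neq0$, $t_1=0$, and $t_j=2S$ for $j\geq2$. Let $\eta$ have density $\rho/Z$, where
\[
\rho(t)=\mathbf 1_{[-3S,3S]}(t)+p(a_1t)\mathbf 1_{[-S,S]}(t)\in[0,2],\qquad Z=\int\rho\in[4S,8S].
\]
Set $\xi=\eta e_1+\bar\xi$, where the constant vector $\bar\xi$ solves $(W\bar\xi+b)_j=-a_jt_j$ for all $j$. The mean of the $j$-th neuron is then $h_j((Wy)_j)$, with $h_j(s)=\E\tanh(s+a_j(\eta-t_j))$.

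For $|t-t_j|<S$ we have $\rho(t)=1+\delta_{j1}p(a_1t)$, and elsewhere the two sides differ by at most $2$. By \eqref{deconv} and the exponential decay of $\sech^2$,
\begin{equation}
\frac{Z|a_j|}{2}h_j'(s)=\frac{|a_j|}{2}\int\sech^2(s+a_j(t-t_j))\rho(t)\,dt
=1+\delta_{j1}\frac{\psi'(s)}{\lambda}+O(e^{-2|a_j|S})
\label{hprime}
\end{equation}
for $|s|\leq\|W\|_\infty$, with a constant that depends only on $W$. Let
\[
\mu_j=\lambda\frac{(W^{-1})_{Nj}}{(W^{-1})_{N1}},\qquad \alpha_j=\frac{Z|a_j|}{2}\mu_j.
\]
Then $\|\alpha\|_1\leq C\lambda S$ and $\mu_1=\lambda$. Integrating \eqref{hprime} from $0$ to $(Wy)_j$ gives
\[
\sum_j\alpha_jh_j((Wy)_j)=\text{const}+\mu\cdot Wy+\psi(\hat w\cdot y)+O(\lambda e^{-\gamma S}),\qquad\gamma=2\min_j|a_j|.
\]
Finally, $\mu\cdot Wy=\lambda y_N/(W^{-1})_{N1}$ is constant on the face $y_N=1$.
\end{proof}

\subsection{Collapsing the intermediate layers}

Lemma \ref{lem:dither} requires one neuron of layer $L-1$ to be saturated. When $L=3$, the remaining $N-1$ neurons of that layer must carry the whole input. When $L\geq4$, they only have to carry one scalar. Accordingly, we call the architecture \emph{admissible} if
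\begin{equation}
L=3\ \text{ and }\ N\geq2d+2,\qquad\text{or}\qquad L\geq4\ \text{ and }\ N\geq\max\{d,2\}.
\label{admissible}
\end{equation}
Set $m=N-1$ in the first case and $m=N$ in the second. Let $u(x)$, $a$ and $w$ be the vectors formed by the first $m$ entries of $W_1F_0(x)$, of the first column of $W_1$, and of the first row of $W_2$, respectively.

For generic weights, $u:\R^d\to\R^m$ is an injective analytic immersion. Indeed, $W_1F_0$ is one by (G1) and (G2). By (G3), none of its nonzero secant or tangent vectors is parallel to $e_N$ when $L=3$, so the last coordinate can be dropped.

\begin{proposition}
\label{prop:reduction}
Let the architecture be admissible and the weights generic. For a random vector $\beta$ in $\R^m$ and a continuous function $\Psi:\R\to\R$, define
\begin{equation}
\mathcal S(x)=\E\,\Psi\big(w\cdot\tanh(u(x)+\beta)\big).
\label{S}
\end{equation}
\begin{enumerate}
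\item[(a)] $\mathcal S$ is a uniform limit on $\Omega$ of mean outputs. If $\beta=\eta a$ for a bounded scalar random variable $\eta$, then each of the approximating designs can be chosen with bounded noise in which only the first components of $\xi_0$ and $\xi_{L-2}$ are random.
\item[(b)] If $\Psi$ is entire and $|\Psi|\leq e^l$ on the complex disc $|s|\leq\|w\|_1+1$, for an integer $l\geq1$, then some design satisfies $\|\alpha\|_1\leq e^{Cl}$ and $\|q-\mathcal S\|_\Omega\leq e^{-l}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (G2), the vectors $\beta_n$ in \eqref{Y} can be prescribed freely. If $L=3$, take $\beta_1=(\beta,R)$; in the special case $\beta=\eta a$, take instead $\beta_1=\eta W_1e_1+Re_N$. If $L\geq4$, take $\beta_1=\beta$ and $\beta_n=(0,R,\ldots,R)$ for $2\leq n\leq L-2$. In the special case, $\xi_0$ equals $\eta e_1$ plus a constant vector.

Write $s=w\cdot\tanh(u(x)+\beta)$, which lies in $\mathcal I=[-\|w\|_1,\|w\|_1]$, and let $\hat w$ be the first row of $W_{L-1}$. As $R\to\infty$, the vector $Y_{L-1}$ converges, uniformly in $x\in\Omega$ and in the noise, to a vector $Y^*$ with
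\begin{equation}
Y_N^*=1,\qquad \hat w\cdot Y^*=\chi(s).
\label{chi}
\end{equation}
For $L=3$ we have $\chi(s)=s+(W_2)_{1N}$. For $L\geq4$, all components of $Y_3,\ldots,Y_{L-1}$ except the first tend to $1$. Thus $\chi$ is a composition of $\tanh$ functions and affine maps with the nonzero slopes $(W_n)_{11}$. In both cases $\chi$ depends only on the weights, is real analytic, and has nowhere vanishing derivative.

For (a), approximate $\Psi\circ\chi^{-1}$ uniformly on $\chi(\mathcal I)$ by a trigonometric polynomial $\psi$. Choose $c$, $\alpha$ and $\xi_{L-2}$ by Lemma \ref{lem:dither}, with $(W,b)=(W_{L-1},b_{L-1})$ and $S$ large. Then let $R\to\infty$. By \eqref{dither}, \eqref{chi} and the uniform continuity of $\Gamma_{L-1}$ on $[-1,1]^N$,
\[
\limsup_{R\to\infty}\|q-\mathcal S\|_\Omega\leq\max_{\chi(\mathcal I)}|\psi-\Psi\circ\chi^{-1}|+C\lambda e^{-\gamma S}.
\]

For (b), note that $\chi^{-1}$ extends holomorphically to a fixed neighborhood of $\chi(\mathcal I)$, with values in the given disc. Apply Lemma \ref{lem:approx}(a) of the appendix to $e^{-l}\Psi\circ\chi^{-1}$, with $4l$ in place of $l$. This provides $\psi$ with error at most $e^{-3l}$, for which we can take $\lambda=e^{C_1l}$. Taking for $S$ a large multiple of $l$ gives $C\lambda e^{-\gamma S}\leq e^{-3l}$ and $\|\alpha\|_1\leq e^{C_2l}$. The choice of $R$ does not affect $\alpha$.
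\end{proof}

\section{Classification of the universal architectures}
\label{sec:universal}

\subsection{Two sources of randomness}

With $\beta=\eta a$, formula \eqref{S} resembles Sprecher's version of Kolmogorov's superposition theorem \cite{Sprecher}, which uses translates of a single inner function. From that theory we borrow the device of merging several outer functions into one by separating their domains. Our inner function, however, is $\tanh$.

\begin{lemma}
\label{lem:super}
Let $K\subset\R^m$ be compact, let $w\in\R^m$ have no zero entry, and let the entries of $a\in\R^m$ be linearly independent over $\mathbb Q$. The functions $u\mapsto\E\Psi(w\cdot\tanh(u+\eta a))$, with $\Psi$ continuous and $\eta$ uniform on a finite set, are dense in $C(K)$.
\end{lemma}

\begin{proof}
Changing the signs of $u_j$, $a_j$ and $w_j$ together, we may assume that all $a_j>0$. With $z=e^{-2u}$, put
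\[
s_t(u)=w\cdot\tanh(u+ta)-\sum_jw_j=-2\sum_j\frac{w_jz_je^{-2a_jt}}{1+z_je^{-2a_jt}}.
\]
As $t\to\infty$, $s_t\to0$ uniformly on $K$. Moreover, $s_t$ has no zero on $K$ for large $t$, because the term with the smallest $a_j$ dominates. Hence there is a sequence $t_i\to\infty$ such that the compact sets $s_{t_i}(K)$ are pairwise disjoint. Every finite sum
\begin{equation}
\sum_{i=1}^M\psi_i(s_{t_i}(u)),\qquad\psi_i\in C(\R),
\label{sums}
\end{equation}
then has the required form: take $\eta$ uniform on $\{t_1,\ldots,t_M\}$, and a continuous $\Psi$ with $\Psi(s+\sum_jw_j)=M\psi_i(s)$ for $s\in s_{t_i}(K)$.

The sums \eqref{sums} form a linear space. Let $\mu$ be a signed measure on $K$ that annihilates it. For each integer $p\geq0$, the function
\[
H_p(\zeta)=\int_K\Big(\sum_j\frac{w_jz_j\zeta_j}{1+z_j\zeta_j}\Big)^pd\mu(u)
\]
is holomorphic near $0$ and vanishes at $\zeta=e^{-2at_i}$. By Lemma \ref{lem:dirichlet}, $H_p=0$. For $|k|=p$, the coefficient of $\zeta^k$ in $H_p$ is $(p!/k!)\,w^k\int z^kd\mu$. Thus $\mu$ annihilates all polynomials in $z$, and $\mu=0$ by the Stone-Weierstrass theorem. The Hahn-Banach theorem gives density.
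\end{proof}

\subsection{Shallow and narrow networks}

The obstructions to universality come from a Harnack-type inequality, which holds whatever the noise.

\begin{lemma}
\label{lem:harnack}
Let $g(y)=c+\alpha\cdot\E\tanh(Wy+\beta)$, where $W$ is invertible and $\beta$ is any random vector. For $y\in[-1,1]^N$,
\[
\|\nabla g(y)-\nabla g(0)\|_\infty\leq\theta(W)\|\nabla g(0)\|_\infty,\qquad
\theta(W)=\|W^T\|_\infty\|W^{-T}\|_\infty\left(e^{2\|W\|_\infty}-1\right).
\]
\end{lemma}

\begin{proof}
The function $h_j(s)=\E\tanh(s+\beta_j)$ satisfies $h_j'>0$ and $|h_j''|\leq2h_j'$, because $\tanh$ does. Hence $|h_j'(s)-h_j'(0)|\leq(e^{2|s|}-1)h_j'(0)$. The claim follows, since the components of $W^{-T}\nabla g(y)$ are $\alpha_jh_j'((Wy)_j)$.
\end{proof}

Note that $\theta$ is continuous and $\theta(\epsilon W)\to0$ as $\epsilon\to0$. Therefore $\{\theta<1/6\}$ is a nonempty open set of matrices.

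\begin{proposition}
\label{prop:obstruction}
If the architecture is not admissible, there is a nonempty open set of weights for which the network is not universal.
\end{proposition}

\begin{proof}
If $L=1$, the outputs lie in a finite-dimensional space. If $N<d$, all outputs are constant along the kernel of $W_0$. If $N=d=1$, all realizations of $x\mapsto Y_L$ are monotone in the same direction, so every output is monotone. Two cases remain.

\vs\noindent
\emph{Case $L=2$.} Let $x^{(k)}=(k/N)e_1$, and let $D$ be the matrix with rows $F_0(x^{(k)})-F_0(x^{(k-1)})$, $k=1,\ldots,N$. Consider the weights with $\|D-2\,\mathrm{Id}\|_\infty<1$ and $\theta=\theta(W_1)<1/6$. This set is open, and it is nonempty because we can take $\tanh(R(x_1-(j-\frac12)/N))$, with $R$ large, as the $j$-th component of $F_0$.

Given a design, choose $k$ with $|\partial_k\Gamma_1(0)|=\|\nabla\Gamma_1(0)\|_\infty=:M$. The mean value theorem and Lemma \ref{lem:harnack} yield
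\[
2\|q\|_\Omega\geq|q(x^{(k)})-q(x^{(k-1)})|\geq2(1-\theta)M-(1+\theta)M\geq M/2.
\]
Using Lemma \ref{lem:harnack} again, we see that the Lipschitz constant of $q$ is at most $C\|q\|_\Omega$. Thus every uniform limit of mean outputs is Lipschitz.

\vs\noindent
\emph{Case $L=3$, $N\leq2d+1$.} Let $\Sigma(t,x,x')=t(F_0(x)-F_0(x'))$, and take $b_0=0$ for the moment. A row $v$ of $W_0$ contributes the row
\[
J(v)=\left(\tanh\tfrac{v_1}{2}+\tanh\tfrac{v_1}{4},\ \ v\sech^2\tfrac{v_1}{2},\ \ -v\sech^2\tfrac{v_1}{4}\right)
\]
to the Jacobian of $\Sigma$ at $(1,\frac12e_1,-\frac14e_1)$. The vectors $J(v)$, $v\in\R^d$, span $\R^{2d+1}$. Indeed, if $(A,h,h')$ is orthogonal to all of them, then letting $v\to\infty$ along rays with $v_1>0$ gives first $A=0$, then $h'=0$, and then $h=0$. We can therefore choose $W_0$ so that $\Sigma$ is a submersion at this point. Since $F_0$ is odd, $\Sigma(t,-x',-x)=\Sigma(t,x,x')$. So $\Sigma$ is also a submersion at $(1,\frac14e_1,-\frac12e_1)$, where it takes the same value.

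By the implicit function theorem, there is an open ball $B\subset\R^N$ such that, for all $(W_0,b_0)$ near the chosen pair, every vector in $B$ has two representations
\begin{equation}
t(F_0(x)-F_0(x'))=\bar t(F_0(\bar x)-F_0(\bar x')),\qquad t,\bar t>0,
\label{secants}
\end{equation}
with $x,x',\bar x,\bar x'$ within $1/16$ of $\frac12e_1,-\frac14e_1,\frac14e_1,-\frac12e_1$, respectively. Require in addition that all columns of $W_1^{-1}$ lie in $B$ and that $\theta(W_2)<1/6$. This defines a nonempty open set of weights.

Given a design, let $i$ maximize $|\partial_i\Gamma_2(0)|$. By Lemma \ref{lem:harnack}, $\partial_i\Gamma_2$ does not change sign on $[-1,1]^N$. Hence $q(x)=Q(W_1F_0(x))$, where $Q(v)=\E\Gamma_2(\tanh(v+\beta_1))$ and $\partial_iQ$ does not change sign on $\R^N$. Apply \eqref{secants} to $W_1^{-1}e_i$. The increments of $W_1F_0$ over the two pairs of points are positive multiples of $e_i$. Therefore $q(x)-q(x')$ and $q(\bar x)-q(\bar x')$ are both non-negative or both non-positive. For $f(x)=|x_1|$, the first increment is at least $1/8$ and the second is at most $-1/8$. It follows that $\|f-q\|_\Omega\geq1/16$ for every design.
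\end{proof}

\begin{theorem}
\label{thm:main}
Let $d,N,L\geq1$. The network is universal for almost every choice of the weights if and only if \eqref{admissible} holds. In that case, for all generic weights, all $f\in C(\Omega)$ and all $\epsilon>0$, there is a design with $\|f-q\|_\Omega<\epsilon$ in which the noise is bounded and every noise component is constant, except for the first components of $\xi_0$ and $\xi_{L-2}$.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:obstruction}. Conversely, since $u$ is injective, $f$ is a continuous function of $u(x)\in K=u(\Omega)$. Apply Lemma \ref{lem:super}, whose hypotheses follow from (G1) and (G2), and then Proposition \ref{prop:reduction}(a).
\end{proof}

\noindent
{\bf Remark:} The constant components of the noise amount to changes of the biases. Such changes alone are never universal, since for deterministic noise Lemma \ref{lem:bernstein} bounds the Lipschitz constant of $q$ by $C\|q\|_\Omega$. Also, adding a small independent smooth perturbation to each component changes $q$ arbitrarily little. Thus universality holds within the class of product densities used in the experiment of \cite{VL}.

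\section{Analysis of the output variance}
\label{sec:variance}

In practice $q$ is evaluated by averaging $M$ independent forward passes, and the mean square sampling error in $L^2(\Omega)$ is $V/M$. We therefore measure the cost of a design by $V$, and compare
\[
\mathcal E(f,v)=\inf\{\|f-q\|_\Omega:\ V\leq v\}
\qquad\text{with}\qquad
E_n(f)=\min_{\deg p\leq n}\|f-p\|_\Omega.
\]
In this section $n$ denotes a polynomial degree, and the components of $\xi_0$ are allowed to be dependent.

\subsection{Generating polynomials with a non-negative density}

A signed density in \eqref{S} would allow us to extract individual Taylor coefficients of the integrand. To make it non-negative we add a large constant to it, and we choose $\Psi$ so that this constant has almost no effect on the mean.

\begin{lemma}
\label{lem:poly}
Let $K\subset\R^m$ be compact and let $w\in(0,\infty)^m$. There is $C=C(K,w)$ such that, for every $n\geq1$ and every real polynomial $P(z)=\sum_{|k|\leq n}P_kz^k$ with $\sum|P_k|\leq e^n$, there are a random vector $\beta$ and an entire function $\Psi$, real on $\R$, with
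\[
\max_{|s|\leq\|w\|_1+1}|\Psi(s)|\leq e^{Cn},\qquad
\max_{u\in K}\left|\E\Psi(w\cdot\tanh(u+\beta))-P(e^{-2u})\right|\leq e^{-n}.
\]
\end{lemma}

\begin{proof}
Write $z=e^{-2u}$, choose $T\geq1$ with $1/T\leq z_j\leq T$ on $K$, and let $w_*=\min_jw_j$. Let $J\geq2$ be a large number, to be fixed independently of $n$ and $P$, and set $\lambda=Jn$ and $r=J^{-3}$. The constants $C_1,C_2$ below do not depend on $J$.

\vs\noindent
\emph{Step 1: a kernel with zero mean.} Define
\[
H_\lambda(z)=\exp\Big(-2\lambda\sum_j\frac{w_jz_j}{1+z_j}\Big),\qquad
I_\lambda=\int_{(0,1)^m}H_\lambda,\qquad
\kappa=\frac{I_{2\lambda}}{I_\lambda},\qquad G=H_{2\lambda}-\kappa H_\lambda.
\]
By rescaling and dominated convergence, $\lambda^mI_\lambda\to\prod_j(2w_j)^{-1}$ as $\lambda\to\infty$. Hence $\kappa\to2^{-m}$, and $0<\kappa\leq3/4$ for large $J$.

The function $t\mapsto G(tz)$ has integral zero over the box $\prod_j(0,1/z_j)\subset(0,T)^m$. On the rest of $(0,T)^m$ some $t_jz_j\geq1$, so $|G(tz)|\leq e^{-\lambda w_*}$. Therefore
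\begin{equation}
\Big|\int_{(0,T)^m}G(tz)\,dt\Big|\leq T^me^{-Jnw_*}.
\label{zeromean}
\end{equation}

\noindent
\emph{Step 2: Taylor coefficients.} Write $G(z)=\sum g_kz^k$. The coefficients $h_k(\lambda)$ of
\[
H_\lambda(-z)=\prod_j\exp\big(2\lambda w_j(z_j+z_j^2+\cdots)\big)
\]
are non-decreasing in $\lambda$, and they are at least $1$ once $2\lambda w_*\geq1$. Since $(-1)^{|k|}g_k=h_k(2\lambda)-\kappa h_k(\lambda)$, for large $J$ we obtain
\begin{equation}
|g_k|\geq\frac14,\qquad\sum_k|g_k|J^{-|k|}\leq\exp\Big(\frac{4\lambda\|w\|_1}{J-1}\Big)\leq e^{8\|w\|_1n}.
\label{gk}
\end{equation}

\noindent
\emph{Step 3: a signed density.} Let $\ell_i(t)=\sum_j\ell_{ij}t^j$ be the shifted Legendre polynomials on $[0,1]$. They satisfy $|\ell_i|\leq1$, $\int_0^1\ell_i^2=1/(2i+1)$ and $|\ell_{ij}|=\binom ij\binom{i+j}{j}\leq8^i$. For $j\leq 2n$ put $\pi_j=\sum_{i\leq2n}(2i+1)\ell_{ij}\ell_i$. Expanding $t^{j'}$ in the basis $\ell_i$ shows that $\int_0^1\pi_j(t)t^{j'}dt=\delta_{jj'}$ for $j'\leq2n$. Also $|\pi_j|\leq(2n+1)^28^{2n}\leq32^{2n}$. Define
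\[
\sigma(t)=r^{-m}\sum_{|k|\leq n}\frac{P_k}{g_kr^{|k|}}\prod_j\pi_{k_j}(t_j/r)\quad\text{on }(0,r)^m,
\]
and $\sigma=0$ elsewhere. Then $g_k\int\sigma(t)t^kdt=P_k$ for $|k|\leq2n$, where $P_k=0$ if $|k|>n$. By \eqref{gk},
\[
|\sigma|\leq A:=r^{-m}(C_1J^3)^n,\qquad\int|\sigma|\leq(C_1J^3)^n.
\]
If $J^2\geq T$, we may integrate the series of $G(tz)$ term by term, and \eqref{gk} gives
\begin{equation}
\Big|\int\sigma(t)G(tz)\,dt-P(z)\Big|\leq(C_1J^3)^n\sum_{|k|>2n}|g_k|(rT)^{|k|}
\leq(C_1J^3)^n\Big(\frac{T}{J^2}\Big)^{2n}e^{8\|w\|_1n}=\Big(\frac{C_2}{J}\Big)^n.
\label{signed}
\end{equation}

\noindent
\emph{Step 4: positivity.} Let $t$ be a random vector with density $(A+\sigma)/Z$ on $(0,T)^m$, where $0<Z\leq2AT^m$ is the normalizing constant. Set
\[
\beta=-\tfrac12\log t,\qquad\Psi(s)=Z\big(e^{2\lambda(s-\|w\|_1)}-\kappa e^{\lambda(s-\|w\|_1)}\big).
\]
Then $\Psi(w\cdot\tanh(u+\beta))=ZG(tz)$. By \eqref{zeromean} and \eqref{signed}, its mean differs from $P(z)$ by at most
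\[
(TJ^3)^m\big(C_1J^3e^{-Jw_*}\big)^n+(C_2/J)^n.
\]
For a sufficiently large $J$ this is at most $e^{-n}$ for all $n\geq1$. With $J$ fixed, $\lambda=Jn$ and $Z\leq2AT^m$ give the required bound on $\Psi$.
\end{proof}

\subsection{Equivalence with polynomial approximation}

\begin{theorem}
\label{thm:rate}
Let the architecture be admissible and the weights generic. There is an integer $C$ such that, for all $f\in C(\Omega)$ with $\|f\|_\Omega\leq1$ and all $n\geq1$,
\begin{equation}
\mathcal E(f,e^{Cn})\leq E_n(f)+e^{-n},\qquad E_{Cn}(f)\leq\mathcal E(f,e^n)+e^{-n}.
\label{twosided}
\end{equation}
The second inequality holds for every architecture and all weights.
\end{theorem}

\begin{proof}
Let $p$ be a best approximation of $f$ of degree at most $n$, so that $\|p\|_\Omega\leq2$. Formula \eqref{S} is unchanged if the signs of $w_j$, $u_j$ and the $j$-th component of $\beta$ are reversed together. We may thus assume that all $w_j>0$.

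The map $z(x)=e^{-2u(x)}$ is an injective analytic immersion of $\R^d$, and hence it embeds $(-2,2)^d$. Composing the nearest-point projection onto the image with $z^{-1}$ gives a real analytic left inverse $\zeta$ of $z$ near $z(\Omega)$. It extends to a bounded holomorphic map on a complex neighborhood $U$ of $z(\Omega)$. Expanding $p$ in Chebyshev polynomials shows that $|p\circ\zeta|\leq e^{C_1n}$ on $U$.

Lemma \ref{lem:approx}(b), applied to $e^{-C_1n}p\circ\zeta$, now gives an integer $n'=C_2n\geq3n$ and a polynomial $P$ with
\[
\deg P\leq n',\qquad\sum|P_k|\leq e^{n'},\qquad\|p-P\circ z\|_\Omega\leq e^{-3n}.
\]
Apply Lemma \ref{lem:poly} with $n'$ in place of $n$, and then Proposition \ref{prop:reduction}(b) with $l$ a large multiple of $n$. Each step adds an error of at most $e^{-3n}$. We obtain a design with $\|p-q\|_\Omega\leq3e^{-3n}\leq e^{-n}$ and $\|\alpha\|_1\leq e^{C_3n}$. By \eqref{V}, this proves the first inequality.

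For the second, consider any design with $V\leq e^n$. We must show that $E_{Cn}(f)\leq\|f-q\|_\Omega+e^{-n}$. This is trivial if $\|f-q\|_\Omega\geq1$. Otherwise $\|q\|_\Omega\leq2$, and
\[
\E\|\tilde q\|_{L^2(\Omega)}^2=\|q\|_{L^2(\Omega)}^2+V\leq2^{d+2}+e^n.
\]
Taking expectations in Lemma \ref{lem:bernstein} gives $\|\partial^kq\|_\Omega\leq C_4e^nk!\,\delta^{-|k|}$. Hence $q$ extends holomorphically to the complex $\delta/2$-neighborhood of $\Omega$, with modulus at most $2^dC_4e^n$. This neighborhood contains a product of Bernstein ellipses with some fixed parameter $\varrho>1$, so the Chebyshev coefficients of $q$ are bounded by $C_5e^n\varrho^{-|k|}$. For $C$ large, those with $|k|>Cn$ have total modulus at most $e^{-n}$. Thus $E_{Cn}(q)\leq e^{-n}$, which completes the proof.
\end{proof}

\begin{corollary}
Let the architecture be admissible and the weights generic. For every integer $s\geq1$,
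\[
\sup_{\|f\|_{C^s(\Omega)}\leq1}\mathcal E(f,v)\asymp(\log v)^{-s}\qquad\text{as }v\to\infty.
\]
Moreover, $\mathcal E(f,v)=O(v^{-\gamma})$ for some $\gamma>0$ if and only if $f$ extends holomorphically to a neighborhood of $\Omega$.
\end{corollary}

\begin{proof}
Combine \eqref{twosided} with two classical results. The supremum of $E_n(f)$ over the unit ball of $C^s(\Omega)$ has exact order $n^{-s}$ \cite{Lorentz}. The sequence $E_n(f)$ decays geometrically if and only if $f$ extends holomorphically to a neighborhood of $\Omega$ \cite{Siciak}.
\end{proof}

\noindent
{\bf Remark:} Suppose that both $\|f-q\|_\Omega$ and the root mean square sampling error are to be at most $\epsilon$. In the worst case over the unit ball of $C^s$, the number of independent forward passes needed is $\exp(\Theta(\epsilon^{-1/s}))$. It is polynomial in $1/\epsilon$ exactly for analytic targets. The constants depend on the weights, and hence on $d$.

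\section{Noise with bounded range}
\label{sec:bounded}

In the constructions above the amplitude of the noise grows with the accuracy. We now show that no fixed amplitude is enough. Let $\mathcal A_r$ be the set of mean outputs of designs in which $\xi_0,\ldots,\xi_{L-2}$ take values in $[-r,r]^N$. No bound is imposed on $c$ or $\alpha$.

\begin{theorem}
\label{thm:bounded}
Let $d,N,L$ be arbitrary, let the weights be generic, and let $r<\infty$. There is $C_r$ such that every design with noise in $[-r,r]^N$ satisfies
\begin{equation}
|c|+\|\alpha\|_1\leq C_r\|q\|_{L^2(\Omega)}.
\label{coercive}
\end{equation}
The set $\mathcal A_r$ is closed and nowhere dense in both $C(\Omega)$ and $L^2(\Omega)$. For every $f\in L^2(\Omega)$ the minimum of $\|f-q\|_{L^2(\Omega)}$ over $\mathcal A_r$ is attained, and it is positive unless $f$ agrees almost everywhere with a real analytic function.
\end{theorem}

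\begin{proof}
We first show that $q=0$ on $\Omega$ implies $c=0$ and $\alpha=0$. By analyticity, $q=0$ on $\R^d$. Let $a_j=|(W_0)_{j1}|$ and $\epsilon_j=\operatorname{sgn}(W_0)_{j1}$. Then $F_0(te_1)=\Theta(e^{-2at})$, where
\[
\Theta_j(\zeta)=\epsilon_j\frac{1-\kappa_j\zeta_j}{1+\kappa_j\zeta_j},\qquad\kappa_j=e^{-2\epsilon_j(b_0)_j}.
\]
By (G1) and Lemma \ref{lem:dirichlet}, $\Gamma_1\circ\Theta$ vanishes near $0$. Since $\Theta$ is a local diffeomorphism and $\Gamma_1$ is analytic, $\Gamma_1=0$ on $\R^N$.

Suppose that $\Gamma_n=0$ for some $n<L$, and expand $\Gamma_{n+1}((1-z)/(1+z))=\sum\gamma_kz^k$ near $z=0$. Because $\beta_n$ is bounded, \eqref{back} gives
\[
0=\Gamma_n(W_n^{-1}v)=\sum_k\gamma_k\,\E\big[e^{-2k\cdot\beta_n}\big]\,e^{-2k\cdot v}
\]
whenever all components of $v$ are large. This is an absolutely convergent power series in $e^{-2v}$, and the expectations are positive. Hence all $\gamma_k$ vanish, and $\Gamma_{n+1}=0$. By induction $\Gamma_L=0$, as claimed.

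Give the laws on $[-r,r]^N$ the weak topology. The designs with $|c|+\|\alpha\|_1=1$ then form a compact set. The map from designs to $q\in C(\Omega)$ is continuous, since $\tilde q$ is jointly continuous in $x$, $c$, $\alpha$ and the noise. By the first part of the proof, $\|q\|_{L^2(\Omega)}$ has a positive minimum on this set. This is \eqref{coercive}.

Consequently, every sequence in $\mathcal A_r$ that is bounded in $L^2(\Omega)$ has a subsequence converging uniformly to an element of $\mathcal A_r$. Thus $\mathcal A_r$ is closed in both spaces and the minimum is attained. The remaining assertions hold because all elements of $\mathcal A_r$ are real analytic.
\end{proof}

\noindent
{\em An example:} The experiment in \cite{VL} has $d=1$, $N=5$, $L=2$ and $r=0.4$. For generic weights, the functions it can reach form a nowhere dense set. This remains true for any larger $r$ and any number of additional layers or neurons. If the bound on the amplitude is removed, then one more layer of five neurons makes almost every such network universal, since $5\geq2d+2$.

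\section{Summary}
\label{sec:summary}

We showed that training over noise makes almost every frozen $\tanh$ network a universal approximator exactly when $L=3$ and $N\geq2d+2$, or $L\geq4$ and $N\geq\max\{d,2\}$. For these architectures the logarithm of the output variance plays the role of a polynomial degree, which gives sharp rates for smooth targets and singles out the analytic ones as those with polynomial sampling cost. For generic weights, universality requires noise of unbounded amplitude.

Several questions remain open. We do not know whether one random component can replace the two in Theorem \ref{thm:main}, or how fast the amplitude must grow with the accuracy. Theorem \ref{thm:rate} uses dependent components in $\xi_0$, and we have not determined the optimal rate with only two random components. Finally, our proofs rely on the exponential tails and the addition formula of $\tanh$, so activations such as ReLU would need different arguments.

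\appendix

\section{Two estimates for analytic functions}

The first estimate is of Bernstein-Walsh type. We include a proof because we need control of the coefficients on sets that may have empty interior. It uses the cutoff functions of Ehrenpreis \cite[\S1.4]{Hormander}.

\begin{lemma}
\label{lem:approx}
Let $K\subset\R^m$ be compact and let $U\subset\mathbb C^m$ be an open neighborhood of $K$. There is $C=C(K,U)$ with the following property. If $g$ is holomorphic on $U$, real on $K$, and $|g|\leq1$, then for every integer $l\geq1$ it can be approximated within $e^{-l}$ on $K$ by each of the following:
\begin{enumerate}
\item[(a)] a real function $\int e^{i\omega\cdot z}d\nu(\omega)$, with $\nu$ supported in $\|\omega\|_\infty\leq Cl$ and of total variation at most $Cl^m$;
\item[(b)] a real polynomial $\sum P_kz^k$ of degree at most $Cl$, with $\sum|P_k|\leq e^{Cl}$.
\end{enumerate}
\end{lemma}

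\begin{proof}
Choose $\delta>0$ so that $U$ contains the closed complex $3\delta$-neighborhood of $K$ in the maximum norm. For an integer $M>m$, convolve the indicator of the real $\delta$-neighborhood of $K$ with $M$ copies of a smooth probability density rescaled to have support in $[-\delta/M,\delta/M]^m$. The resulting function $\vartheta$ equals $1$ on $K$ and vanishes outside the $2\delta$-neighborhood. Placing each derivative on a different factor gives $|\partial_j^i\vartheta|\leq(C_1M)^i$ for $i\leq M$.

By Cauchy's estimates and the Leibniz rule, $|\partial_j^M(\vartheta g)|\leq(C_2M)^M$. Hence the Fourier transform of $\vartheta g$ is bounded by $C_3\min\{1,(C_2M/\|\omega\|_\infty)^M\}$. Restricting the inversion integral to $\|\omega\|_\infty\leq eC_2M$ causes an error $O(M^me^{-M})$. Taking for $M$ a large multiple of $l$, and passing to the real part, proves (a) with error $e^{-l}/2$.

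On $K$ and on the support of $\nu$ we have $|\omega\cdot z|\leq C_4l$. Replace $e^{i\omega\cdot z}$ by its Taylor polynomial of degree $Jl-1$. The additional error is at most $Cl^m(eC_4/J)^{Jl}$, which is below $e^{-l}/2$ for a large fixed integer $J$. The coefficients of this Taylor polynomial have total modulus at most $e^{\|\omega\|_1}$. Integrating against $\nu$ and taking the real part proves (b).
\end{proof}

The second estimate applies the Bautin ideal method for analytic families (see \cite{RY}) to the compact family \eqref{family}.

\begin{lemma}
\label{lem:bernstein}
For any weights there are $C,\delta>0$ such that every realization of the sample output of every design satisfies
\[
\|\partial^k\tilde q\|_\Omega\leq C\,k!\,\delta^{-|k|}\,\|\tilde q\|_{L^2(\Omega)}\qquad\text{for all multi-indices }k.
\]
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $\phi(\cdot,\tau)$ for $\tau\in\mathcal T$. Fix $(x_0,\tau_0)\in\Omega\times\mathcal T$ and write $\phi(x,\tau)=\sum_ka_k(\tau)(x-x_0)^k$. The holomorphic germs at $(x_0,\tau_0)$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. The ideal $\mathfrak a$ generated by all the $a_k$ is therefore generated by those with $|k|\leq D$, for some $D$. Since $\phi\in\mathfrak a+\mathfrak m^j$ for every $j$, Krull's intersection theorem gives $\phi\in\mathfrak a$. Hence there are an open polydisc $\Delta$ centered at $x_0$ and a constant $C_1$ such that
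\[
\sup_\Delta|\phi(\cdot,\tau)|\leq C_1\max_{|k|\leq D}|a_k(\tau)|\qquad\text{for $\tau$ near $\tau_0$}.
\]

Let $\Delta'$ be the concentric polydisc of half the radius. Consider the holomorphic functions on $\Delta$ that are bounded by $C_1$ and whose largest Taylor coefficient of order at most $D$ has modulus $1$. By Montel's theorem they form a compact family. None of them vanishes identically on $\Omega\cap\Delta'$, which has nonempty interior in $\R^d$. Their $L^2$ norms on this set are therefore bounded below by a positive constant. It follows that
\[
\sup_\Delta|\phi(\cdot,\tau)|\leq C_2\|\phi(\cdot,\tau)\|_{L^2(\Omega)}\qquad\text{for $\tau\in\mathcal T$ near $\tau_0$}.
\]
Cauchy's estimates give the desired bound for $x\in\Omega\cap\Delta'$ and these $\tau$. Finitely many such neighborhoods cover $\Omega\times\mathcal T$.
\end{proof}

\end{document}
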